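# Budgeted Allocations with Vanishing Bids: Asymptotically Tight Gaps at Every Fixed Sherali–Adams Level and Improved Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum budgeted allocation when every bid is at most a $\beta$ fraction of the bidder's budget ($\beta$-MBA). Chakrabarty and Goel approximated this problem to a factor $1-\beta/4$ using the natural LP, proved NP-hardness beyond $1-\beta/16$, and suggested stronger LP relaxations as a route to better algorithms. We bound how far the coefficient $1/4$ can be improved as $\beta\to0$.

- No fixed number of Sherali–Adams rounds improves it, even on top of the configuration LP. For every fixed $r$, the integrality gap after $r$ rounds is $1-\beta/4+o(\beta)$. The same holds whenever $r=o(\log^{1/4}(1/\beta))$.
- For every $\epsilon>0$ and every sufficiently small fixed $\beta$, it is NP-hard to approximate $\beta$-MBA to a factor better than $1-(1/8-\epsilon)\beta$. This holds even when all budgets can be exhausted, the bidders on an item all bid the same amount, and either all budgets are equal or every item has two bidders.

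Both results use a gadget that works like a vernier scale: a long row of agents whose items have slightly different prices.

## 1 Introduction

An auctioneer who sells indivisible items to agents with budgets may lose revenue because the items do not fit the budgets exactly. When bids are small, as in sponsored search, the relative loss against the natural LP is at most proportional to the bid-to-budget ratio. This paper proves lower bounds on the constant of proportionality.

### 1.1 Budgeted allocation with small bids

**Definition 1** *An instance of MBA has a set $A$ of agents with budgets $B_i$, a set $Q$ of items, and bids $b_{ij}\ge0$. An allocation gives the agents disjoint bundles, and agent $i$ pays $u_i(S)=\min(B_i,\sum_{j\in S}b_{ij})$ for bundle $S$. We write $OPT$ for the largest total payment and $W=\sum_iB_i$. In $\beta$-MBA, $b_{ij}\le\beta B_i$ for all $i,j$. An instance is* uniform *if every item $j$ has a price $p_j$ with $b_{ij}\in\{0,p_j\}$ for all $i$.*

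We call $c$ the *coefficient* of a factor $1-c\beta+o(\beta)$.

**Previous and Related Work:** Chakrabarty and Goel [CG10] and Srinivasan [Sri08] gave $3/4$-approximations for MBA. For $\beta$-MBA the guarantee is $1-\beta/4$ times the value of the assignment LP ([CG10, Section 3.1]; see also [KMN+15, Lemma 1]). Kalaitzis [Kal16], building on [KMN+15], used the configuration LP to improve $3/4$ by a small constant. We know of no published algorithm with a coefficient below $1/4$.

The $15/16$ hardness of [CG10] gives the coefficient $1/16$ when the budgets are padded with private items. Viswanathan [Vis26] improved $15/16$ to $227/243$ under the Unique Games Conjecture, a proof of which has since been announced [Ope26]. The corresponding coefficient is $16/243\approx0.066$.

The integrality gap of the configuration LP for MBA is at most $5/6$ [CG10], and in fact at most $2\sqrt2-2$ [KMN+15]. For this LP without lifting, the coefficient $1/4$ is easy to obtain: cut the small items of the $5/6$ example into tiny pieces and pad its two large budgets. However, that fractional solution does not survive one round of conditioning. Lift-and-project gaps are known for related problems such as knapsack [KMN11] and max-min allocation [Bam24]. We are not aware of an earlier tight one for $\beta$-MBA.

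**Our results:** In Section 3 we show that the integrality gap of the configuration LP after $r\ge1$ rounds of the Sherali–Adams hierarchy lies between

$$1-\frac\beta4\qquad\text{and}\qquad1-\frac\beta4+O\!\left(\frac{r^2\beta}{\sqrt{\log(1/\beta)}}\right).$$

The first bound is from [CG10], and the second is new. Thus, to first order in $\beta$, no fixed level of the hierarchy is stronger than the assignment LP.

In Section 4 we prove NP-hardness with coefficient $1/8$. The reduction has perfect completeness and does not use unique games. Section 2 describes the gadget common to both proofs.

### 1.2 The LP relaxations

The configuration LP has a variable $x_{i,S}\in[0,1]$ for every agent and bundle:

$$\max\Big\{\sum_{i,S}u_i(S)x_{i,S}\ :\quad\forall i,\ \sum_Sx_{i,S}\le1;\quad\forall j,\ \sum_i\sum_{S\ni j}x_{i,S}\le1\Big\}.$$

Its value is at most that of the assignment LP [CG10, Theorem 5.1]. To perform $r$ rounds of the Sherali–Adams hierarchy [SA90], multiply each constraint by every product of at most $r$ factors of the form $x_{i,S}$ or $1-x_{i,S}$. Then reduce using $x_{i,S}^2=x_{i,S}$ and replace each monomial by a variable. We write $SA_r$ for the resulting optimum. The integrality gap is the infimum of $OPT/SA_r$ over instances.

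As is standard, we describe solutions by local distributions.

**Definition 2** *A $k$-local solution gives, for each set $R$ of at most $k$ agents, a distribution $\mu_R$ on tuples of bundles $(\Gamma(i))_{i\in R}$. These distributions must agree under taking marginals. Moreover, if $|R|<k$ and $\mu_R(\pi)>0$, then every item $j$ must satisfy*

$$\sum_{i\in A}\Pr_{\mu_{R\cup\{i\}}}[\,j\in\Gamma(i)\mid\pi\,]\le1.\tag{1}$$

**Claim 1.1** *If there is an $(r+1)$-local solution in which every agent always pays its full budget, then $SA_r=W$.*

**Proof:** Give each monomial the probability that its agents receive the bundles it names. A product of at most $r$ factors is the indicator of an event concerning at most $r$ agents. The lifted item constraints follow by averaging (1) over the outcomes in this event. The other lifted constraints hold because each agent receives exactly one bundle. The value is $W$, and no solution has larger value. $\square$

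## 2 The chain gadget

All our instances are uniform, and we assume that an item is only given to an agent who bids on it. The *value* of a set of items is its total price. A *lot* is a set of items with the same price and the same bidders. An instance is *balanced* if the value of all its items is $W$.

Given an allocation, let $S_i$ be the value received by agent $i$. Define the *discrepancy*

$$\Delta=\sum_i|S_i-B_i|+(\text{value of the unsold items}).$$

**Claim 2.1** *In a balanced instance, the revenue of an allocation is $W-\Delta/2$.*

**Proof:** Sum the identity $\min(S_i,B_i)=(S_i+B_i-|S_i-B_i|)/2$ over the agents. The sum of the $S_i$ is $W$ minus the unsold value. $\square$

**Definition 3** *A* chain *with budget $b$ and positive integers $N_0,\dots,N_L$ has agents $0,\dots,L+1$, each of budget $b$, and lots $0,\dots,L$. Lot $t$ consists of $N_t$ items of price $b/N_t$, and its bidders are agents $t$ and $t+1$. The* first *agent $0$ and the* last *agent $L+1$ may also bid on outside items. The* inner *agents $1,\dots,L$ may not. The* frequency *of inner agent $t$ is $a_t=|N_t-N_{t-1}|$.*

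A chain has two *exact states*, in which each of its agents receives exactly $b$:

- In state $+1$, the first agent takes outside items of value $b$, and each lot $t$ goes to agent $t+1$.
- In state $-1$, the last agent takes outside items of value $b$, and each lot $t$ goes to agent $t$.

Between these states, every lot should be split in the same proportion. Neighbouring lots have different numbers of items, so this is usually impossible, and the inner agents pay for the mismatch.

To make this precise, fix an allocation. Let $xb$ and $x'b$ be the outside values received by the first and last agents. Let $D$ be the contribution of the chain's agents and lots to $\Delta$. Write $\|z\|$ for the distance from $z$ to the nearest integer.

**Lemma 2.2** *Every allocation satisfies $|x+x'-1|\le D/b$ and*

$$D\ \ge\ b\cdot\frac{\sum_{t=1}^L\|a_tx\|}{\max_tN_t+\sum_{t=1}^La_t}.$$

**Proof:** Let $y_t$ be the fraction of lot $t$ not given to agent $t$, and let $z_t$ be the fraction given to agent $t+1$. The unsold fraction is $y_t-z_t$. The quantity $S_i/b-1$ equals $x-y_0$ for the first agent, $z_{t-1}-y_t$ for inner agent $t$, and $z_L-(1-x')$ for the last agent. Hence the sequence

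$$x,\ y_0,\ z_0,\ y_1,\ z_1,\ \dots,\ y_L,\ z_L,\ 1-x'$$

has total variation $D/b$. So every term is within $D/b$ of $x$, which proves the first inequality.

Both $N_{t-1}z_{t-1}$ and $N_ty_t$ are integers. Therefore

$$N_t|z_{t-1}-y_t|\ \ge\ \|N_tz_{t-1}\|\ =\ \|a_tz_{t-1}\|\ \ge\ \|a_tx\|-a_tD/b.$$

The left sides sum to at most $(\max_tN_t)D/b$. Rearranging gives the second inequality. $\square$

Suppose that all frequencies are $1$, that $N_t\approx1/\beta\gg L$, and that $x\approx1/2$. Then Lemma 2.2 and Claim 2.1 give a loss of about $\beta b/4$ per inner agent. In the next section we force $x\approx1/2$ on most chains, for a reason that local distributions cannot detect.

## 3 Integrality gap for the Sherali–Adams hierarchy

This section proves the following theorem.

**Theorem 3.1** *Let $r\ge0$, $0<\beta<1$ and $H=\lfloor\frac13\log_2(1/\beta)\rfloor$, and suppose that $24(r+1)^2\le\sqrt H$. There is a uniform instance of $\beta$-MBA with $SA_r=W$ and*

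$$OPT\le\Big(1-\frac\beta4+\frac{6(r+1)^2\beta}{\sqrt H}\Big)W.$$

When the hypothesis on $r$ fails, the upper bound stated in Section 1.1 is trivial.

The idea is to place chains on some edges of a recursive network. A good allocation corresponds to a circulation, and a chain is in an exact state only when its edge carries a large flow. Such flow at any level of the recursion increases the mean square of the flow at the bottom level, which is bounded. So most chains carry little flow. A local solution escapes this argument by using a formal variable of *negative variance* to cancel the increase.

The network and the mean-square argument are adapted from the diamond graphs used for Euclidean distortion lower bounds [NR03, Laa02].

### 3.1 The instance

Put $k=r+1$, $M=8k^2$ and $N=\lceil1/\beta\rceil$. Thus $3M\le\sqrt H$, $H\ge576$ and $\beta\le8^{-H}$.

We define *blocks* with an ordered pair of terminals $(s,s')$. Each edge $e$ has a direction and a width $w_e$.

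- A block of height $0$, called a *cable*, consists of $M$ parallel edges from $s$ to $s'$. These edges are *strands* and have width $1$.
- A block of height $h\ge1$ has two new vertices $u,v$ and four *children* of height $h-1$, with terminals $(s,u)$, $(s,v)$, $(u,s')$ and $(v,s')$. It also has an edge from $u$ to $v$ of width $2^h$, called its *rung*.

Our network is one block of height $H$. It contains $4^{H-h}$ blocks of height $h$. We turn it into an instance as follows.

- Each vertex $u$ has a lot $P_u$ of value $\sum_{e\ni u}w_e$, made of items of price $1/N$.
- Each strand is one agent of budget $2$, who bids on the lots at both of its ends.
- Each rung of width $2^h$ is a chain with budget $2^{h+1}$ and $2^h$ inner agents. The numbers $N_t$ alternate between $N$ and $N+1$. The first agent bids on the lot at the tail of the rung, and the last agent bids on the lot at its head.

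This is a uniform instance of $\beta$-MBA. It is balanced, since each edge $e$ contributes $2w_e$ to the vertex lots and its budgets exceed the value of its own lots by $2w_e$.

At each height $h\ge1$ the inner agents have total budget $2\cdot4^H$. The first and last agents of all chains have total budget at most $4\cdot4^H$, and the strands have total budget $2M\cdot4^H$. Hence

$$W\le2\cdot4^H(H+M+2).\tag{2}$$

A *circulation* assigns real numbers, possibly negative, to the edges so that flow is conserved at every vertex. For a block $\nu$ of height $h$, let $2^hF_\nu$ be the net flow through it from its first terminal to its second. If $h\ge1$, let $2^h\sigma_\nu$ be the flow on its rung.

**Claim 3.2** *In a circulation, the top block has $F=0$, and for each block $\nu$ of positive height there is a number $g_\nu$ such that its children satisfy*

$$\begin{aligned}F_{su}&=F_\nu+(g_\nu+\sigma_\nu),&F_{us'}&=F_\nu+(g_\nu-\sigma_\nu),\\F_{sv}&=F_\nu-(g_\nu+\sigma_\nu),&F_{vs'}&=F_\nu-(g_\nu-\sigma_\nu).\end{aligned}\tag{3}$$

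*Conversely, choose any $g_\nu,\sigma_\nu$ and define $F$ by (3), starting from $0$ at the top. Put $2^h\sigma_\nu$ on each rung, and put flows summing to $F_C$ on the strands of each cable $C$. The result is a circulation.*

**Proof:** The block carries flow $2^hF_\nu$ with conservation at $u$ and $v$ exactly when

$$F_{su}+F_{sv}=F_{us'}+F_{vs'}=2F_\nu,\qquad F_{su}-F_{us'}=F_{vs'}-F_{sv}=2\sigma_\nu.$$

The solutions of these equations are given by (3). Both directions follow by induction on the height. $\square$

### 3.2 Bounding the optimum

**Lemma 3.3** *Suppose that a circulation has absolute value at most $2$ on every strand. Choose $h$ uniformly from $\{1,\dots,H\}$, and then a uniform block $\nu$ of height $h$. Then $\mathbb E|\sigma_\nu|\le2M/\sqrt H$.*

**Proof:** By (3), the mean of $F^2$ over the children of $\nu$ is

$$F_\nu^2+g_\nu^2+\sigma_\nu^2\ \ge\ F_\nu^2+\sigma_\nu^2.$$

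Average over the blocks of each height and sum over the heights. The sum telescopes, so $H\cdot\mathbb E\sigma_\nu^2$ is at most the mean of $F_C^2$ over the cables. This mean is at most $4M^2$. Now apply the Cauchy–Schwarz inequality. $\square$

**Lemma 3.4** *Every allocation satisfies $\Delta/2\ge\frac\beta4\big(1-3M/\sqrt H\big)W$.*

**Proof:** We may assume $\Delta<\beta W$. By (2), this gives $\Delta\le4H/2^H\le1/H$.

Let $2w_ex_e$ and $2w_ex'_e$ be the values that edge $e$ draws from the lots at its tail and head. Let $D_e$ be the contribution of its agents and its own lots to $\Delta$. Then $2w_e|x_e+x'_e-1|\le D_e$. This is Lemma 2.2 for a rung and is immediate for a strand.

Define $\phi_e=w_e(2x_e-1)$. Edge $e$ draws $w_e+\phi_e$ at its tail, and it draws $w_e-\phi_e$ at its head up to an error of $D_e$. The lot $P_u$ has value $\sum_{e\ni u}w_e$. So the absolute net outflow of $\phi$ at $u$ is at most the unsold value in $P_u$ plus the sum of $D_e$ over the edges entering $u$. These bounds add up to $\Delta$.

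Routing the imbalances along a spanning tree gives a circulation that differs from $\phi$ by at most $\Delta$ on each edge. A strand has $|\phi_e|\le1+\Delta$, so this circulation satisfies the hypothesis of Lemma 3.3.

Now let $e$ be the rung of a block $\nu$ of height $h$. Then

$$\|x_e\|\ \ge\ \tfrac12-|x_e-\tfrac12|\ =\ \tfrac12\big(1-|\phi_e|/w_e\big)\ \ge\ \tfrac12\big(1-|\sigma_\nu|-1/H\big).$$

The denominator in Lemma 2.2 is $N+1+2^h\le(1+1/H)/\beta$. Thus $D_e\ge\beta(1-1/H)\cdot2\cdot4^h\|x_e\|$. Summing over the rungs and applying Lemma 3.3, we get

$$\Delta\ \ge\ \beta\Big(1-\frac1H\Big)\cdot2H4^H\cdot\frac12\Big(1-\frac{2M}{\sqrt H}-\frac1H\Big).$$

By (2), $2H4^H\ge(1-(M+2)/H)W$. The lemma follows because $(M+4)/H\le M/\sqrt H$. $\square$

### 3.3 The local solution

We first construct local distributions on *signs* $\varepsilon_e\in\{\pm1\}$. The sign $+1$ will mean that $e$ draws $2w_e$ from its tail, and the sign $-1$ that it draws $2w_e$ from its head.

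From now on, the $\sigma_\nu$ are independent uniform signs and the $g_\nu$ are indeterminates. Define each $F_C$ by (3). Let $E_n$ be the Euler numbers, given by $\sum_nE_nz^n/n!=1/\cosh z$. For a polynomial in the $g_\nu$ whose coefficients depend on $\sigma$, define $\tilde{\mathbb E}$ by replacing each monomial $\prod_\nu g_\nu^{n_\nu}$ with $\prod_\nu E_{n_\nu}$ and averaging over $\sigma$. This functional is linear. It factors over expressions that involve disjoint sets of the pairs $(g_\nu,\sigma_\nu)$.

We need two classical facts; see [Ges03] for this symbolic method.

**Property 3.5** *For $n\ge1$, we have $\tilde{\mathbb E}(g_\nu+\sigma_\nu)^n=\tilde{\mathbb E}(g_\nu-\sigma_\nu)^n=0$ and $|E_n|\le n!$.*

**Proof:** The exponential generating function of either sequence of moments is $\cosh z/\cosh z=1$. The same identity shows that $c_n=E_n/n!$ satisfies $c_0=1$ and $c_n=-\sum_{1\le j\le n/2}c_{n-2j}/(2j)!$. Since $\cosh1-1<1$, induction gives $|c_n|\le1$. $\square$

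Let $X$ be a set of at most $k$ edges and let $\varepsilon\in\{\pm1\}^X$. Define $I_{X,\varepsilon}$ as the product of the following factors.

- If the rung $e$ of $\nu$ is in $X$, include the factor $(1+\varepsilon_e\sigma_\nu)/2$.
- If $X$ contains $\ell$ strands of the cable $C$, with signs $\varepsilon_1,\dots,\varepsilon_\ell$, include

$$\prod_{i=1}^{\ell}\frac12\Big(1+\varepsilon_i\,\frac{F_C-\varepsilon_1-\dots-\varepsilon_{i-1}}{M-i+1}\Big).\tag{4}$$

Expression (4) is the formula for drawing without replacement from $M$ signs that sum to $F_C$. If $\ell_+$ of the drawn signs are positive and $\ell_-$ are negative, it equals $\big(\frac{M+F_C}2\big)_{\ell_+}\big(\frac{M-F_C}2\big)_{\ell_-}/(M)_\ell$ in falling factorials. So it does not depend on the order of the strands.

Set $p_X(\varepsilon)=\tilde{\mathbb E}\,I_{X,\varepsilon}$.

**Lemma 3.6** *For $|X|\le k$, we have $p_X(\varepsilon)\ge0$.*

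**Proof:** Call a block of positive height *active* if its rung is in $X$, or if at least two of its children contain strands of $X$. The blocks form a rooted tree, and the paths from its root to $\ell\ge1$ leaves branch at no more than $\ell-1$ nodes. Hence at most $k$ blocks are active.

If $\nu$ is inactive, then by (3) the pair $(g_\nu,\sigma_\nu)$ enters $I_{X,\varepsilon}$ through at most one of the expressions $g_\nu+\sigma_\nu$ and $g_\nu-\sigma_\nu$. By Property 3.5, replacing that expression by $0$ does not change $\tilde{\mathbb E}\,I_{X,\varepsilon}$. Do this for every inactive block. Each $F_C$ that occurs is now a sum of at most $k$ terms $\pm g_\nu\pm\sigma_\nu$.

Fix the remaining signs $\sigma_\nu$. The rung factors are $0$ or $1$. Up to a positive constant, the strand factors form a product $\prod_i(1+Y_i)$ of at most $k$ terms. Each $Y_i$ is affine in the $g_\nu$. The absolute values of its coefficients, including the constant term, sum to at most $3k/(M-k)\le3/(7k)$.

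By Property 3.5, $\tilde{\mathbb E}$ has absolute value at most $n!$ on any monomial of degree at most $n$. So it has absolute value at most $n!\,(3/(7k))^n$ on a product of $n$ of the $Y_i$. Therefore

$$\tilde{\mathbb E}\prod_i(1+Y_i)\ \ge\ 1-\sum_{n\ge1}\binom kn\,n!\,\Big(\frac3{7k}\Big)^n\ \ge\ 1-\sum_{n\ge1}\Big(\frac37\Big)^n=\frac14.$$

Averaging over the fixed signs completes the proof. $\square$

**Lemma 3.7** *The $p_X$, for $|X|\le k$, are probability distributions that agree under taking marginals. If $|X|<k$ and $p_X(\varepsilon)>0$, then the numbers $w_e\,\mathbb E_{p_{X\cup\{e\}}}[\varepsilon_e\mid\varepsilon]$ form a circulation.*

**Proof:** Let $|X|<k$ and write $I=I_{X,\varepsilon}$. Define $\psi_e$ for every edge as follows.

- For the rung $e$ of $\nu$, let $\psi_e=\sigma_\nu$.
- For a strand $e\in X$, let $\psi_e=\varepsilon_e$.
- For a strand $e\notin X$ in the cable $C$, let $\psi_e=\big(F_C-\sum_{f\in X\cap C}\varepsilon_f\big)/(M-|X\cap C|)$.

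Adding an edge $e\notin X$ with sign $\pm1$ multiplies $I$ by $(1\pm\psi_e)/2$. The two factors sum to $1$, so the marginals agree. Together with $p_\emptyset=1$ and Lemma 3.6, this proves the first statement.

Subtracting the two factors gives, for $e\notin X$,

$$p_X(\varepsilon)\,\mathbb E[\varepsilon_e\mid\varepsilon]=\tilde{\mathbb E}[I\psi_e].$$

This also holds for $e\in X$, where $I\psi_e=I\varepsilon_e$. The $\psi_e$ sum to $F_C$ on each cable $C$. By Claim 3.2, the expressions $w_e\psi_e$ satisfy every conservation equation identically in $g$ and $\sigma$. Multiply these equations by $I$ and apply $\tilde{\mathbb E}$. $\square$

**Lemma 3.8** *There is a $k$-local solution in which every agent always pays its full budget.*

**Proof:** For a set $X$ of at most $k$ edges, run the following experiment.

1. Draw $\varepsilon$ from $p_X$. Edge $e$ requests value $2w_e$ at its tail if $\varepsilon_e=+1$, and at its head otherwise.
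2. At each vertex $u$, independently, serve the requests by uniformly random disjoint subsets of $P_u$ of the required sizes.
3. Put each chain $e\in X$ in the exact state $\varepsilon_e$.

The requests can always be served. A vertex meets at most one rung and at least $M$ strands, and an end of a rung of width $2^h$ meets $M2^h$ strands. So $P_u$ has value at least $M\max_{e\ni u}w_e\ge2k\max_{e\ni u}w_e$.

These experiments agree under taking marginals. For a set $R$ of agents, let $X$ be the set of edges containing them, and let $\mu_R$ be the distribution of their bundles. Every agent receives exactly its budget.

It remains to check (1). Let $|R|<k$. By averaging, we may condition on the entire outcome of the experiment for $X$. Given the signs on $X$, the subsets chosen for $X$ are independent of the sign of an additional edge. So Lemma 3.7 applies to this conditioning.

An item inside a chain goes to exactly one of its two bidders, so its sum in (1) is $1$. The same is true of an item of $P_u$ already taken by an edge of $X$.

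Finally, consider an untaken item of $P_u$, and let $Z>0$ be the untaken value in $P_u$. An edge requests $w_e(1+\varepsilon_e)$ at its tail and $w_e(1-\varepsilon_e)$ at its head. By Lemma 3.7, the conditional expectations of all requests at $u$ sum to $\sum_{e\ni u}w_e$, which is the value of $P_u$. Hence those of the edges outside $X$ sum to $Z$. A request of value $y$ receives our item with probability $y/Z$, so the sum in (1) is again $1$. $\square$

Lemma 3.8 and Claim 1.1 give $SA_r=W$. Lemma 3.4 and Claim 2.1 give the bound on $OPT$, since $3M/4=6(r+1)^2$. This proves Theorem 3.1.

## 4 Inapproximability of $\beta$-MBA

We now prove a lower bound against all polynomial-time algorithms.

**Theorem 4.1** *For every $\epsilon\in(0,1/8)$ there is a $\beta_0>0$ such that, for every fixed $\beta\in(0,\beta_0]$, it is NP-hard to distinguish uniform instances of $\beta$-MBA with $OPT=W$ from those with $OPT\le(1-(1/8-\epsilon)\beta)W$. This holds for instances with equal budgets. It also holds for instances with two bidders per item.*

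We reduce from hypergraph vertex cover. The next theorem is due to Dinur, Guruswami, Khot and Regev. Its unweighted, bounded-degree form is recorded in [GL15, Theorem 5 and the remark following it].

**Theorem 4.2** [DGKR05] *For every $\delta>0$ there are integers $q$ and $d$ such that, given a $q$-uniform hypergraph with $n$ vertices and maximum degree at most $d$, it is NP-hard to distinguish the following cases. YES: some set of at most $\delta n$ vertices meets every edge. NO: every set of more than $\delta n$ vertices contains an edge.*

Each vertex will be a chain, whose two exact states play the role of the switch items of [CG10]. In the NO case we can only keep the position $x$ of most chains away from $0$ and $1$, with no control over where it falls. We therefore need frequencies that make all such positions expensive. Consecutive integers do not suffice, since the mean of $\|ax\|$ at $x=1/3$ tends to $2/9$. We choose their multiplicities by Möbius inversion of a Fourier series, a classical device (compare [Dav37]).

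**Lemma 4.3** *For all $\gamma,\delta\in(0,1/2)$ there are positive integers $a_1,\dots,a_L$, with $L$ as large as we wish, such that $\frac1L\sum_t\|a_tx\|\ge\frac14-\delta$ for every $x\in[\gamma,\frac12]$.*

**Proof:** We have $\|x\|=\frac14-\frac2{\pi^2}T(x)$, where $T(x)=\sum_{m\text{ odd}}\cos(2\pi mx)/m^2$. Let $\mu$ be the Möbius function, and define

$$\omega_a=\frac1a\sum_{j\mid a,\ j\text{ odd}}\frac{\mu(j)}j=\frac1a\prod_{p\mid a,\ p\text{ odd prime}}\Big(1-\frac1p\Big)\ \in\ (0,1/a].$$

Grouping terms by $\ell=mj$ shows that, for every $s\ge1$,

$$\sum_{m\mid s,\ m\text{ odd}}\frac{\omega_{s/m}}{m^2}=\frac1s\sum_{\ell\mid s,\ \ell\text{ odd}}\frac1\ell\sum_{j\mid\ell}\mu(j)=\frac1s.$$

Separating the terms with $am\le K$ from the others, we obtain

$$\sum_{a\le K}\omega_aT(ax)=\sum_{s\le K}\frac{\cos(2\pi sx)}s+\rho(x),\qquad|\rho(x)|\le\sum_{a\le K}\frac1a\sum_{m>K/a}\frac1{m^2}\le2.$$

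Setting $x=0$ shows that $\Omega=\sum_{a\le K}\omega_a$ tends to infinity with $K$.

For $x\in[\gamma,\frac12]$, the partial sums of $\cos(2\pi sx)$ have absolute value at most $1/\sin(\pi x)\le1/(2\gamma)$. By Abel summation, so do the partial sums of $\cos(2\pi sx)/s$. Hence

$$\frac1\Omega\sum_{a\le K}\omega_a\|ax\|\ \ge\ \frac14-\frac2{\pi^2\Omega}\Big(2+\frac1{2\gamma}\Big),$$

which is at least $\frac14-\delta$ for large $K$. The weights are rational, so we can list each $a\le K$ with multiplicity proportional to $\omega_a$. Repeating the list makes it as long as required. $\square$

We now give the reduction. Set $\delta=\epsilon/2$, take $q,d$ from Theorem 4.2, and put $\gamma=1/(2qd)$. Take $a_1,\dots,a_L$ from Lemma 4.3 with $L\ge5/\delta$, and let $\Lambda=\sum_ta_t$. Define

$$\beta_0=\min\Big(\frac\delta{2d(L+5)},\ \frac\delta{2\Lambda+1}\Big).$$

Fix $\beta\le\beta_0$ and let $N=\lceil1/\beta\rceil$.

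Given a hypergraph $(V,E)$, let $\tau=\lfloor\delta n\rfloor$. We may assume $\tau\ge1$. We may also assume $|E|\le d\tau$, since otherwise the input cannot be a YES instance. The instance is built as follows, and all items outside the chains have price $1/(dN)$.

- Each vertex has a chain with budget $1$ and $N_t=N+a_1+\dots+a_t$.
- Each edge $e$ has a lot $P_e$ of value $1/d$. Its bidders are the first agents of the vertices in $e$.
- A lot $P^+$ of value $\tau-|E|/d$ has all first agents as bidders.
- A lot $P^-$ of value $n-\tau$ has all last agents as bidders.

This is a balanced uniform instance of $\beta$-MBA of polynomial size. All budgets equal $1$, and $W=n(L+2)$.

**Lemma 4.4** *In the YES case, $OPT=W$.*

**Proof:** Extend a vertex cover to exactly $\tau$ vertices. Give each $P_e$ to the first agent of a cover vertex in $e$. No agent receives more than $1$, and $P^+$ has exactly the value needed to fill these $\tau$ agents. Put their chains in state $+1$. Use $P^-$ to put the other $n-\tau$ chains in state $-1$. $\square$

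**Lemma 4.5** *In the NO case, $OPT\le(1-(1/8-\epsilon)\beta)W$.*

**Proof:** Fix an allocation. Let $x_v$ be the outside value received by the first agent of $v$, and let $U=\{v:x_v<\gamma\}$. We use three facts:

$$W\le n(L+5),\qquad\sum_vx_v\le\tau+\Delta,\qquad|\{e\in E:e\subseteq U\}|\le2d\Delta.\tag{5}$$

The first is clear. The second holds because the first agents bid on outside items of total value $\tau$. For the third, if $e\subseteq U$, then less than $q\gamma=1/(2d)$ of $P_e$ is sold, so at least $1/(2d)$ is unsold.

By Claim 2.1 we may assume $\Delta<\beta W\le\delta n/(2d)$. Then $U$ contains at most $\delta n$ edges. Deleting one vertex from each leaves a set that contains no edge, so $|U|\le2\delta n$. Also $\sum_vx_v\le2\delta n$, so at most $4\delta n$ vertices have $x_v>1/2$.

Thus at least $(1-6\delta)n$ chains have $x_v\in[\gamma,\frac12]$. The denominator in Lemma 2.2 is $N+2\Lambda\le(1+\delta)/\beta$, and $nL\ge(1-\delta)W$. Lemmas 2.2 and 4.3 now give

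$$\frac\Delta2\ \ge\ \frac12(1-6\delta)\,nL\Big(\frac14-\delta\Big)\frac\beta{1+\delta}\ \ge\ \frac\beta8(1-12\delta)W\ \ge\ \Big(\frac18-\epsilon\Big)\beta W.\qquad\square$$

These two lemmas prove Theorem 4.1 for equal budgets.

### 4.1 Extension to two bidders per item

Let $P$ be an outside lot, with value $y$ and $m$ bidders. Put $c=1/d$ if $P$ belongs to an edge, and $c=1$ otherwise. Replace $P$ by $m$ lots of value $c$, keeping the item price. Add one new agent of budget $mc-y$. Each of the $m$ lots has two bidders: the new agent and a different one of the old bidders.

The instance remains balanced. Every new budget is at least $1/d$, so the bids still respect $\beta$. Since $q|E|\le dn$, the new budgets total at most $3n$, and so $W\le n(L+5)$.

In the allocation of Lemma 4.4, no old bidder takes more than $c$ from $P$. Each can take the same value from its own new lot, and the remainder fills the new agent exactly. So the YES case is unchanged.

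Now take any allocation, and suppose that the old bidders receive total value $y'$ from the lots replacing $P$. These lots and the new agent then contribute at least $|y-y'|$ to $\Delta$. This gives the second and third facts in (5). The rest of the proof of Lemma 4.5 applies as written, which completes the proof of Theorem 4.1.

## 5 Discussion

The best coefficient obtainable against any fixed Sherali–Adams level of the configuration LP is exactly $1/4$. For arbitrary polynomial-time algorithms it lies between $1/8$ and $1/4$, unless P = NP. Both lower bounds need $\beta$ to be very small, and neither improves the known bounds at $\beta=1$. Theorem 3.1 also leaves room for gains of order $o(\beta)$, and for a number of rounds that grows faster with $1/\beta$.

Our gap does not extend to semidefinite hierarchies. Lemma 3.3 rests on the inequality $g_\nu^2\ge0$, whereas the local solution has $\tilde{\mathbb E}g_\nu^2=E_2=-1$. We leave open whether a fixed level of the sum-of-squares hierarchy has a coefficient below $1/4$, and whether the coefficient $1/8$ can be attained in polynomial time.
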